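# Tight Monotone Bounds for the Variance and Higher Moments of Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamura, Nishino, and Yasuda showed that the variance of a weighted model count with random weights is computable in quadratic time on structured d-DNNFs, but is intractable on d-DNNFs and FBDDs unless P = NP. We determine the optimal exponents in both cases for *monotone* computation, which, like their algorithm, only adds and multiplies the given statistics of the weights. First, we compute the variance on any d-DNNF with $n$ uncertain variables in $2^{(1/2+\varepsilon)n}$ operations, up to a polynomial factor. For the $k$-th moment with fixed $k$, the exponent $1/2$ becomes

$$\lambda_k=2^{-k}\sum_{j=0}^{k}\binom kj\log_2\bigl(1+\min\{j,k-j\}\bigr).$$

Second, we prove unconditionally that every $\lambda_k$ is optimal for monotone arithmetic circuits, already on FBDDs of linear size. Third, we show that the quadratic exponent for structured inputs is optimal even on OBDDs. This holds unconditionally for monotone circuits, and for all algorithms under the Strong Exponential Time Hypothesis. Our proofs also show that $1-2^{1-k}$ is the exact worst-case exponent for compiling a conjunction of $k$ polynomial-size d-DNNFs.

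## 1 Introduction

In *knowledge compilation*, a Boolean function is translated once into a circuit on which later queries are cheap. The query behind most probabilistic applications is *weighted model counting* (WMC), which takes polynomial time on d-DNNFs (Darwiche and Marquis, 2002). When weights are estimated from data, the count is a random variable, and its variance measures how much the answer can be trusted.

Nakamura, Nishino, and Yasuda (2026) placed variance computation on the knowledge compilation map. They solve it in $O(|\alpha|^2+|\mathcal V|^2)$ time for a structured d-DNNF $\alpha$ on variables $\mathcal V$. They also rule out polynomial time for d-DNNFs and FBDDs unless P = NP, and they name higher moments as a future direction.

These results leave the actual cost open. If $n$ variables have uncertain weights, enumerating their assignments gives the variance in about $2^n$ steps. NP-hardness does not say whether an unstructured d-DNNF helps to beat this, or by how much. On the structured side, their paper gives no lower bound.

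We settle these questions for *monotone arithmetic circuits*, which apply additions and multiplications to the input statistics. The algorithm of Nakamura et al. has this form. So does the generic approach of writing a moment as the WMC of several copies of the formula and compiling the result. We make three contributions.

1. **An algorithm for all d-DNNFs.** For fixed $k$ and $\varepsilon>0$, the $k$-th moment has a monotone circuit of size $2^{(\lambda_k+\varepsilon)n}$ times a polynomial in the input size (Theorem 4). The first exponents are
$$\lambda_1=0,\qquad \lambda_2=\tfrac12,\qquad \lambda_3=\tfrac34,\qquad \lambda_4=\tfrac12+\tfrac38\log_2 3\approx1.094.$$

2. **A matching lower bound.** This is our main result. There are FBDDs of size $O(n)$ whose $k$-th moment needs monotone circuits of size $2^{(\lambda_k-\varepsilon)n}$ (Theorem 9). In particular, the optimal base for the variance is exactly $\sqrt2$. No complexity assumption is used, and the circuit need not respect any vtree.

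3. **Optimality on structured inputs.** On OBDDs of size $s$, the $k$-th moment needs monotone size $s^{k-\varepsilon}$. Under the Strong Exponential Time Hypothesis (SETH), it needs this much time for every algorithm (Theorem 15). Under SETH, the optimal base for the variance in binary Bayesian networks, measured by treewidth, is $4$ (Theorem 17).

The restriction to monotone circuits in the second result may be essential. With subtraction, the variance has exponent at most $2\omega/9$, where $\omega$ is the matrix multiplication exponent (Proposition 8). Any hypothesis that extends our bound to all arithmetic algorithms must therefore imply $\omega\ge 9/4$.

## 2 Related Work

The closest work is that of Nakamura et al. (2026). We borrow two ideas from their hardness proof: suitable weights turn a covariance into a count of common models, and a selector variable merges two functions into one. Earlier, Hooper et al. (2009) obtained variances in Bayesian networks by inference in a doubled network.

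Lower bounds for monotone circuits and DNNFs usually come from covers by rectangles (Jerrum and Snir, 1982; Raz and Yehudayoff, 2011; Bova et al., 2016). This method gives bounds of the form $2^{\Omega(n)}$, and bounds exponential in the treewidth of monotone formulas of bounded degree and arity (Amarilli et al., 2020). These bounds lose constant factors in the exponent. Komarath et al. (2022) obtain exact exponents for homomorphism polynomials of a fixed graph, where every table entry is a separate input. In our problem the tables are fixed and each Boolean variable carries only a constant number of inputs.

Our proof uses the thin sets of Gashkov and Sergeev (2012) as local constraints. It follows the majority of these constraints down the circuit, in the spirit of the havens of Seymour and Thomas (1993). To reach $\lambda_k$, we combine this with a distribution under which all partial sums are uniform and with a convexity inequality for three-way splits. We know of no earlier determination of $\lambda_k$, or of the exponent of bounded conjunction.

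Our algorithm starts with a standard depth reduction for multilinear circuits (see Kumar et al., 2019) and then contracts a tensor network (see Markov and Shi, 2008). Cutting computations into segments and distributing the segments at random goes back to Borodin et al. (1993). Nagao et al. (2017) used their decomposition to decide satisfiability of read-$k$-times branching programs, saving a fraction of order $4^{-k}$ of the exponent $n$. The three-way split for matrix multiplication is due to Williams (2005); Jain et al. (2026) recently applied it to weighted counting for read-twice CNFs. Our SETH reductions follow the familiar pattern of dividing the variables into equal parts (Williams, 2005; Lokshtanov et al., 2011).

## 3 Preliminaries

We identify truth values with $0$ and $1$. A *DNNF* is a circuit of $\wedge$- and $\vee$-nodes over literals and constants in which the children of each $\wedge$-node mention disjoint variables. It is a *d-DNNF* if the children of each $\vee$-node are also pairwise inconsistent. An *FBDD* is a decision diagram that tests each variable at most once on each path. An *OBDD* is an FBDD whose paths all follow one order. Up to a linear translation, FBDDs are d-DNNFs and OBDDs are structured d-DNNFs.

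A *monotone circuit* has binary $+$ and $\times$ gates, and its leaves are indeterminates or nonnegative constants. Its size is its number of gates, including leaves. We always remove gates that compute $0$ or do not lead to the output.

Suppose that the indeterminates are partitioned into *groups*. A polynomial is *set-multilinear* if each monomial takes exactly one indeterminate from each group, with exponent one. We view such a monomial as an assignment of a value to each group. The *support* is the set of monomials with nonzero coefficient.

**Lemma 1.** *In a monotone circuit for a set-multilinear polynomial, all monomials of a gate use the same groups, once each. The two children of a product gate use disjoint groups.*

*Proof.* Follow a path from the gate to the output, and at each product gate choose one monomial of the other child. Let $b$ be the product of the chosen monomials. Nothing cancels, so $ab$ is an output monomial for every monomial $a$ of the gate. Hence $a$ uses exactly the groups missing from $b$, once each. Applying this to a product gate gives the second claim. ∎

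We use three standard facts.

- **(F1)** If $F$ is a function of independent random variables and changing the $i$-th one changes $F$ by at most $b_i$, then $\Pr[F>\mathrm E F+t]\le\exp(-2t^2/\sum_i b_i^2)$ (McDiarmid, 1989).
- **(F2)** If $\psi$ is convex on $[0,k]$, then its Bernstein polynomial $p\mapsto\mathrm E\,\psi(\mathrm{Bin}(k,p))$ is convex on $[0,1]$.
- **(F3)** If $J$ is a sum of $k$ independent bits with $\mathrm EJ=kp$ and $\psi$ is convex, then $\mathrm E\,\psi(J)\le\mathrm E\,\psi(\mathrm{Bin}(k,p))$ (Hoeffding, 1956).

From SETH (Impagliazzo and Paturi, 2001) we need only that, for every $\varepsilon>0$, satisfiability of CNFs with $d$ variables and length $L$ cannot be decided in time $2^{(1-\varepsilon)d}L^{O(1)}$. Throughout, constants hidden by $O(\cdot)$ may depend on $k$ and $\varepsilon$.

## 4 Moments of Weighted Model Counting

Each variable $x\in\mathcal V$ has weights $P_x$ and $N_x$, and

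$$W_f=\sum_{a\models f}\ \prod_{x\in\mathcal V}P_x^{a(x)}N_x^{1-a(x)}.$$

A set $\mathcal U\subseteq\mathcal V$ of $n\ge1$ variables is *uncertain*. The pairs $(P_x,N_x)$ for $x\in\mathcal U$ are independent random vectors. The other variables are *certain*, meaning that their weights are given numbers.

**Problem 2.** We are given functions $f_1,\dots,f_k$, the weights of the certain variables, and the moments $m_{x,j}=\mathrm E[P_x^jN_x^{k-j}]$ for $x\in\mathcal U$ and $0\le j\le k$. The task is to compute $M(f_1,\dots,f_k)=\mathrm E[W_{f_1}\cdots W_{f_k}]$. The $k$-th moment is $M_k(f)=M(f,\dots,f)$.

By independence, with $j(x)=a_1(x)+\dots+a_k(x)$,

$$M(f_1,\dots,f_k)=\sum_{a_1\models f_1,\dots,a_k\models f_k}\ \prod_{x\in\mathcal U}m_{x,j(x)}\prod_{x\notin\mathcal U}P_x^{j(x)}N_x^{k-j(x)}.\tag{1}$$

A circuit for $M$ may depend arbitrarily on the functions and on $\mathcal U$. Its inputs are the moments and the certain weights, and it must compute the polynomial (1). This is the same as being correct for all weight distributions. Indeed, the attainable vectors $(m_{x,j})_j$ form a convex set that contains $0$ and spans $\mathbb R^{k+1}$, so this set has nonempty interior.

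For the variance and covariance, the inputs of Nakamura et al. are the means $\mu_{P_x},\mu_{N_x}$ and the (co)variances $\sigma^2_{P_x},\sigma^2_{N_x},\sigma_{P_xN_x}$. This change of inputs does not matter.

**Lemma 3.** *The minimum monotone sizes of $\mathrm{Cov}[W_f,W_g]$ and of $M(f,g)$ agree up to a constant factor and an additive $O(n)$.*

*Proof.* Setting the means of the uncertain variables to $0$ turns the covariance into $M(f,g)$.

Conversely, in a circuit for $M(f,g)$ substitute
$$m_{x,0}=\mu_{N_x}^2+\sigma_{N_x}^2,\qquad m_{x,1}=\mu_{P_x}\mu_{N_x}+\sigma_{P_xN_x},\qquad m_{x,2}=\mu_{P_x}^2+\sigma_{P_x}^2 .$$
Represent each gate by a pair $(a,a')$, where $a$ collects the monomials free of (co)variances and $a'$ collects the rest. Pairs add componentwise and multiply by $(a,a')(b,b')=(ab,\ ab'+a'b+a'b')$. The second component of the output is the covariance. ∎

A *cost function* is a concave nondecreasing $c:[0,k]\to\mathbb R$ with $c(0)=0$ and $c(1)=1$. Define

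$$\lambda_k(c)=\mathrm E\,c(\min\{J,k-J\}),\qquad J\sim\mathrm{Bin}(k,1/2).$$

We use two cost functions. The choice $c(t)=\log_2(1+t)$ gives $\lambda_k$, and $c(t)=\min\{t,1\}$ gives $\kappa_k:=1-2^{1-k}$. For $k\le3$ we have $\lambda_k=\kappa_k$.

## 5 Upper Bound Results

This section establishes the following bound.

**Theorem 4.** *Fix $k$ and $\varepsilon>0$. Let $f_1,\dots,f_k$ be given as d-DNNFs, and let $s$ be their total size plus $|\mathcal V|$. Then $M(f_1,\dots,f_k)$ has a monotone circuit of size $s^{O(1)}2^{(\lambda_k+\varepsilon)n}$, which can be built deterministically within the same time bound. In particular, the variance and covariance take $s^{O(1)}2^{(1/2+\varepsilon)n}$ additions and multiplications.*

**Example 5.** Arrange the variables in a square grid. Let $f$ be a conjunction of constraints on the rows and $g$ a conjunction of constraints on the columns. Process rows and columns alternately, and remember a variable only while exactly one of its two constraints has been processed. After a fraction $p$ of the constraints, about $2p(1-p)n\le n/2$ variables are remembered.

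We show that arbitrary d-DNNFs reduce to polynomially many instances that behave like this example.

### 5.1 Decomposition Lemmas

**Lemma 6.** *Let $1/n\le\delta\le1$. For a d-DNNF representing $f$, we can write $W_f$ as a sum of $s^{O(1/\delta)}$ terms of the form $\prod_{B\in\mathcal P}w_B$. In each term, $\mathcal P$ partitions $\mathcal U$ into at most $3/\delta$ blocks of size at most $\delta n$, and*

$$w_B=\sum_{a\in\{0,1\}^B}w_B[a]\prod_{x\in B}P_x^{a(x)}N_x^{1-a(x)}.$$

*Each $w_B$ has a monotone circuit of size $s^{O(1)}$, and the coefficients $w_B[a]$ depend only on the certain weights. The decomposition takes $s^{O(1/\delta)}$ time.*

*Proof.* Read the d-DNNF as an arithmetic circuit, and insert factors $P_x+N_x$ for omitted variables. This gives a monotone circuit for $W_f$ of size $s'=s^{O(1)}$. Call the set of uncertain variables below a gate its *scope*. The children of a sum have equal scopes, and those of a product have disjoint scopes.

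Suppose that the scope of the output has more than $\delta n$ elements. Walk down from the output, always taking a child of largest scope. The first gate $\gamma$ whose scope has at most $\delta n$ elements has more than $\delta n/2$ of them.

No product gate has $\gamma$ below both children. Therefore the output equals $w_\gamma W'+W''$, where $w_\gamma$ is the polynomial at $\gamma$ and $W''$ is obtained by replacing $\gamma$ with $0$. To obtain $W'$, replace $\gamma$ with $1$, and at each sum above $\gamma$ delete any child that does not lead to $\gamma$. Both circuits retain the conditions on scopes and have size at most $s'$.

The circuit for $W''$ has fewer gates than the original. Repeating the step on it expresses the output as a sum of at most $s'$ products $w_\gamma W'$. Now recurse on each $W'$ until its scope has at most $\delta n$ elements. Each level removes more than $\delta n/2$ variables, so there are at most $2/\delta$ levels. ∎

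Consider $k$ such partitions, and regard blocks from different partitions as distinct. Each uncertain variable lies in exactly $k$ blocks. For a set $\mathcal S$ of blocks, let $J_x$ be the number of blocks in $\mathcal S$ that contain $x$, and put

$$\mathrm{cost}(\mathcal S)=\sum_{x\in\mathcal U}c(\min\{J_x,k-J_x\}).$$

**Lemma 7.** *Let $c$ be a cost function. If $\delta$ is small enough in terms of $k$ and $\varepsilon$, then the blocks can be ordered so that every prefix has cost at most $(\lambda_k(c)+\varepsilon)n$.*

*Proof.* First let $\mathcal S$ contain each block independently with probability $p$. The function $j\mapsto c(\min\{j,k-j\})$ is concave and symmetric about $k/2$. By (F2), the expected cost is concave in $p$ and symmetric about $1/2$. It is therefore at most $\lambda_k(c)n$.

Adding or removing a block $B$ changes the cost by at most $|B|$, and $\sum_B|B|^2\le k\delta n^2$. By (F1), the cost exceeds $(\lambda_k(c)+\varepsilon/2)n$ with probability at most $\exp(-\varepsilon^2/(2k\delta))$.

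Now order the blocks by independent uniform times in $[0,1]$. Given that block $B$ has time $p$, the prefix ending at $B$ is distributed as $\mathcal S\cup\{B\}$. Thus some prefix has cost above $(\lambda_k(c)+\varepsilon/2+\delta)n$ with probability at most $(3k/\delta)\exp(-\varepsilon^2/(2k\delta))$. For sufficiently small $\delta\le\varepsilon/2$, this is less than $1$. ∎

### 5.2 Procedure and Complexity

*Proof of Theorem 4.* Fix a small $\delta$. If $n<1/\delta$, expand each $W_{f_l}$ over the assignments of $\mathcal U$, which takes polynomial size. Otherwise apply Lemma 6 to each $f_l$. By linearity, it suffices to evaluate polynomially many sums

$$\sum_{a_1,\dots,a_k\in\{0,1\}^{\mathcal U}}\ \prod_{l=1}^k\prod_{B\in\mathcal P_l}w_B[a_l|_B]\ \prod_{x\in\mathcal U}m_{x,\,a_1(x)+\dots+a_k(x)}.\tag{2}$$

Order the blocks by Lemma 7, with $c(t)=\log_2(1+t)$ and accuracy $\varepsilon/2$. Their number is constant, so exhaustive search finds the order.

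For each prefix we compute a table $T$. It is indexed by vectors $r$ with $0\le r_x\le\min\{J_x,k-J_x\}$. Call $x$ *early* if $J_x\le k/2$, and *late* otherwise. For an early variable, $r_x$ counts the ones seen so far. For a late variable, it counts the ones still to come. Formally,

$$T[r]=\sum_{(a_B)}\ \prod_B w_B[a_B]\prod_{x\text{ early}}\mathbf 1[o_x=r_x]\prod_{x\text{ late}}m_{x,\,o_x+r_x}.$$

Here $B$ ranges over the prefix, the $a_B\in\{0,1\}^B$ are chosen separately, and $o_x=\sum_{B\ni x}a_B(x)$. The first table has the single entry $1$, and the last has the single entry (2).

Suppose that block $B$ is appended. An entry $T'[r']$ of the new table is a sum of terms $w_B[a]\,T[r]$ over $a\in\{0,1\}^B$ and valid indices $r$ that agree with $r'$ outside $B$. For each $x\in B$, one of three rules applies.

- If $x$ stays early, then $r_x=r'_x-a(x)$.
- If $x$ was already late, then $r_x=r'_x+a(x)$.
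- If $x$ becomes late, then $r_x$ is arbitrary and the term is multiplied by $m_{x,\,r_x+a(x)+r'_x}$.

Each rule follows directly from the definition of $T$. The coefficient $w_B[a]$ is obtained by substituting zeros and ones into the circuit for $w_B$.

A table has at most $2^{(\lambda_k+\varepsilon/2)n}$ entries, and an entry has at most $(2k+2)^{\delta n}$ terms. For small $\delta$ this gives the stated size. Lemma 3 gives the claim for the variance and covariance. ∎

The same decomposition shows what subtraction could gain.

**Proposition 8.** *If subtraction is allowed, the variance of a d-DNNF can be computed with $s^{O(1)}2^{(2\omega/9+\varepsilon)n}$ arithmetic operations for every fixed $\varepsilon>0$.*

*Proof.* Consider (2) with $k=2$. Give the blocks random times, and divide them into three classes according to the third of $[0,1]$ in which their time lies. As in Lemma 7, for any $\eta>0$ and small $\delta$, both of the following hold with positive probability:

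- Every prefix of every class has cost at most $(4/9+\eta)n$, because $2p(1-p)\le4/9$ for $p\le1/3$.
- Any two classes share at most $(2/9+\eta)n$ variables.

Compute the table of each class separately. It is indexed by the values of the variables shared with the other two classes. For each shared $x$, apply the $2\times2$ matrix $(m_{x,a+b})_{a,b}$ along coordinate $x$ of one of its two tables. Then (2) is the trace of a product of three matrices of dimensions at most $2^{(2/9+\eta)n}$. Since $4/9\le2\omega/9$, a small $\eta$ gives the bound. Finally, subtract the squared mean. ∎

## 6 Lower Bound Results

Our main theorem shows that no exponent in Theorem 4 can be lowered.

**Theorem 9.** *Fix $k\ge2$ and $\varepsilon>0$. For arbitrarily large $n$, there is an FBDD of size $O(n)$ on $O(n)$ variables, $n$ of them uncertain, whose $k$-th moment needs monotone circuits of size at least $2^{(\lambda_k-\varepsilon)n}$. For $k=2$ the bound also holds for the variance. For $k\in\{2,3\}$, no certain variables are needed.*

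We cover the support of a small circuit by few rectangles. We then construct an instance in which each of these rectangles has small probability.

### 6.1 Covering and Splitting Lemmas

A *rectangle* is a product $R_1\times R_2\times R_3$, where the groups are split into three parts and $R_a$ is a nonempty set of assignments to part $a$. A part may be empty, in which case its factor is $\{\emptyset\}$.

**Lemma 10.** *Let a monotone circuit of size $g$ compute a set-multilinear polynomial with support $S\neq\emptyset$. Declare some sets of partial assignments heavy, in any way such that no singleton is heavy. Then $S$ is a union of at most $2g$ rectangles $R_1\times R_2\times R_3$ with these properties:*

1. *Neither $R_1$ nor $R_2$ is heavy.*
2. *Either $R_3=\{\emptyset\}$, or $A\times R_3\subseteq S$ for some heavy set $A$.*

*Proof.* If $S$ is not heavy, take $S\times\{\emptyset\}\times\{\emptyset\}$. Assume that it is heavy.

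For a gate $\gamma$, let $A_\gamma$ be its support, which assigns a fixed set of groups by Lemma 1. Let $K_\gamma$ be the set of assignments $b$ to the other groups such that $A_\gamma\times\{b\}\subseteq S$. Take an element of $S$. We move down from the output, maintaining that $A_\gamma$ is heavy and that the element lies in $A_\gamma\times K_\gamma$.

At a sum gate, the element lies in $A_{\gamma_1}\times\{\emptyset\}\times K_\gamma$ for some child $\gamma_1$. At a product gate with children $\gamma_1,\gamma_2$, it lies in $A_{\gamma_1}\times A_{\gamma_2}\times K_\gamma$. In both cases the rectangle is contained in $S$. If it involves a heavy $A_{\gamma_i}$, move to $\gamma_i$. The product of the other two factors is contained in $K_{\gamma_i}$, so the invariant is preserved. Otherwise the rectangle has both required properties.

The walk stops because leaves are not heavy. Each gate supplies at most two rectangles. ∎

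Call $C\subseteq\{0,1\}^d$ *$r$-thin* if, for every split of the coordinates into two sets, $C$ contains no product $A\times A'$ with $|A|=|A'|=r$. There are at most $2^{d+dr}$ such products.

A uniformly random subset of $\{0,1\}^d$ therefore fails to be $(d+2)$-thin with probability at most $2^{d+d(d+2)-(d+2)^2}=2^{-d-4}$. It has at least $2^{d-1}$ elements with probability at least $1/2$. Hence

$$\text{for every }d\text{ there is a }(d+2)\text{-thin set }C\subseteq\{0,1\}^d\text{ with }|C|\ge2^{d-1}.\tag{3}$$

Our algorithm only splits the blocks into a past and a future, whereas a product gate splits them three ways. The next lemma shows that this freedom does not help.

**Lemma 11.** *Let $c$ be a cost function. Give $k$ items independent colors from $\{1,2,3\}$, not necessarily with the same distribution. Let $J_a$ count the items of color $a$, and suppose that $\mathrm EJ_a\le k/2$ for each $a$. Then*

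$$\mathrm E\,c\bigl(k-\max\{J_1,J_2,J_3\}\bigr)\ge\lambda_k(c).$$

*Proof.* Put $\psi(j)=\max\{0,\ c(k/2)-c(k-j)\}$. This function is convex and nonnegative, and it vanishes for $j\le k/2$. From its definition,

$$c\bigl(k-\max_aJ_a\bigr)\ge c(k/2)-\sum_a\psi(J_a),\qquad c(\min\{j,k-j\})=c(k/2)-\psi(j)-\psi(k-j).$$

Let $\Psi(p)=\mathrm E\,\psi(\mathrm{Bin}(k,p))$. The identity on the right gives $\lambda_k(c)=c(k/2)-2\Psi(1/2)$.

Write $\mathrm EJ_a=kp_a$, so that $p_a\le1/2$ and $\sum_ap_a=1$. By (F2), $\Psi$ is convex, and $\Psi(0)=0$. Together with (F3), this gives

$$\mathrm E\,\psi(J_a)\le\Psi(p_a)\le2p_a\Psi(1/2).$$

Summing over $a$ and using the inequality on the left proves the lemma. ∎

### 6.2 The Hard Instances

A *block system* partitions each row of a $k\times n$ array into blocks of $d$ entries, and gives each block $B$ a constraint $C_B\subseteq\{0,1\}^B$. A matrix $X\in\{0,1\}^{k\times n}$ is *admissible* if it satisfies all constraints. We identify $X$ with the monomial

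$$\prod_{l=1}^k\prod_{i=1}^n y_{l,i,X_{li}}\ \prod_{i=1}^n m_{i,\,X_{1i}+\dots+X_{ki}}.\tag{4}$$

There is one group $\{y_{l,i,0},y_{l,i,1}\}$ for each entry and one group $\{m_{i,0},\dots,m_{i,k}\}$ for each column sum.

**Proposition 12.** *Let $k\ge2$, let $c$ be a cost function, and let $\nu$ be a distribution on $\{0,1\}^k$ such that*

$$\Pr_{\xi\sim\nu}\Bigl[\sum_{l\in L}\xi_l=j\Bigr]\le2^{-c(|L|)}\qquad\text{for all }L\subseteq\{1,\dots,k\}\text{ and all }j.\tag{5}$$

*For every $\varepsilon>0$ there is a constant $d$ and, for arbitrarily large $n$, a block system with the following property. Let $S$ be the set of admissible matrices whose columns all have positive probability under $\nu$. Then every monotone circuit with support $S$ has size at least $2^{(\lambda_k(c)-\varepsilon)n}$.*

*Proof.* **Blocks.** Fix $\eta>0$. For arbitrarily large $D$, there are $D$-regular graphs on arbitrarily many vertices $t$ whose normalized adjacency matrix $G$ satisfies $\|G-vv^{\mathsf T}\|\le\eta$, where $v$ is the constant unit vector (see Hoory et al., 2006).

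Index the columns by the $n=tD^{k-1}$ walks with $k$ vertices. In row $l$, put two columns in the same block when their walks have the same $l$-th vertex. The blocks have size $d=D^{k-1}$, and there are $q=kn/d$ of them.

Choose any fraction $p_l$ of the blocks in row $l$, for each $l$. The fraction of columns whose $k$ blocks are all chosen is $v^{\mathsf T}\Pi_1G\Pi_2\cdots G\Pi_kv$, where the $\Pi_l$ are coordinate projections. Replacing the factors $G$ by $vv^{\mathsf T}$ one at a time gives

$$\bigl|v^{\mathsf T}\Pi_1G\Pi_2\cdots G\Pi_kv-p_1\cdots p_k\bigr|\le k\eta.\tag{6}$$

**Constraints.** Let $\nu^n$ be the distribution of a matrix with independent columns drawn from $\nu$. Take $C$ from (3), and let each $C_B$ be an independent uniform translate of $C$ in $\mathbb F_2^d$. Every fixed matrix is admissible with probability at least $2^{-q}$. We can therefore fix the translates so that

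$$\nu^n(S)\ge2^{-q}.\tag{7}$$

Each $C_B$ is still $(d+2)$-thin.

**Covering.** Call a set of partial assignments *rich at $B$* if it has at least $d+2$ distinct restrictions to the entries of $B$ that it assigns. Call it *heavy* if it is rich at more than $q/2$ blocks. By thinness, in any nonempty product contained in $S$, at most one factor is rich at a given block.

Apply Lemma 10 to a circuit of size $g$ with support $S$, and fix one of the resulting rectangles $R=R_1\times R_2\times R_3$. The factors $R_1$ and $R_2$ are not heavy. Neither is $R_3$: it is either $\{\emptyset\}$, or it forms a product inside $S$ with a set that is rich at more than half of the blocks.

Give color $a$ to the blocks at which $R_a$ is rich. These three sets of blocks are disjoint and have size at most $q/2$ each. Since $3\lfloor q/2\rfloor\ge q$, we can color the remaining blocks so that each color is still used at most $q/2$ times.

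**Probability of a rectangle.** Call an entry *stray* if it is assigned by $R_a$ while its block has a color other than $a$. At a block of color $a$, the two factors other than $R_a$ are not rich. Thus, as $X$ ranges over $R$, the stray entries take at most $(d+1)^{2q}$ joint values.

Let $a(i)$ be the index of the factor that assigns the sum group of column $i$. Changing the choice in one of the other two factors leaves this column sum unchanged, and the result is again a monomial of the form (4). Hence the entries of column $i$ assigned by each of these two factors have a constant sum on $R$.

Let $L_i$ be the set of rows in which the block of column $i$ has a color other than $a(i)$. The entries of column $i$ in the rows $L_i$ differ from the entries assigned outside $R_{a(i)}$ only by stray entries. So once the stray entries are fixed, $\sum_{l\in L_i}X_{li}$ is determined for every $i$. By (5) and the independence of the columns,

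$$\nu^n(R)\le(d+1)^{2q}\,2^{-\sum_ic(|L_i|)}.\tag{8}$$

Let $J_{i,a}$ count the blocks of color $a$ that meet column $i$. Then $|L_i|\ge k-\max_aJ_{i,a}$. By (6), each of the $3^k$ color patterns of a column has frequency within $k\eta$ of its probability when one uniform block is drawn independently from each row. These independent draws satisfy the hypothesis of Lemma 11, because no color has more than half of the blocks. Since $0\le c\le k$,

$$\sum_ic(|L_i|)\ge\bigl(\lambda_k(c)-3^kk^2\eta\bigr)n.\tag{9}$$

**Counting.** At most $2g$ rectangles cover $S$. Combining (7), (8), and (9) gives

$$\log_2(2g)\ge\Bigl(\lambda_k(c)-3^kk^2\eta-\frac{k\,(1+2\log_2(d+1))}{d}\Bigr)n.$$

It remains to choose $\eta$ small, then $D$ large, and then $n$ large. ∎

### 6.3 From Block Systems to Decision Diagrams

**Lemma 13.** *Given OBDDs $f_1,\dots,f_k$ on the same variables, take new variables $z_1,\dots,z_k$ and let*

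$$h=\bigvee_{l=1}^k\Bigl(z_l\wedge\bigwedge_{l'\ne l}\neg z_{l'}\wedge f_l\Bigr).$$

*Then $h$ has an FBDD of size $\sum_l|f_l|+O(1)$, which is an OBDD if the $f_l$ share an order. If the $z_l$ are uncertain, a monotone circuit for $M_k(h)$ yields one for $k!\,M(f_1,\dots,f_k)$ of no larger size.*

*Proof.* The diagram reads the $z_l$ first. In (1), set $m_{z_l,1}=1$ and $m_{z_l,j}=0$ for $j\ne1$. The surviving tuples of models are those that select each $f_l$ exactly once. ∎

We record bits in monomials with *tags*. A tag is a pair of certain variables with positive weights $y_0,y_1$, whose negative weights we set to $1$. It *displays* the bit $\beta$ if only the variable with weight $y_\beta$ is true, and it then contributes the factor $y_\beta$. It is *blank* if both variables are false, and it then contributes $1$.

*Proof of Theorem 9.* Define $\nu$ by drawing $\theta$ uniformly from $[0,1]$ and then drawing $k$ independent bits of bias $\theta$. The sum of any $\ell$ of these bits is uniform on $\{0,\dots,\ell\}$, since

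$$\int_0^1\binom\ell j\theta^j(1-\theta)^{\ell-j}\,d\theta=\frac1{\ell+1}.$$

Thus (5) holds with $c(t)=\log_2(1+t)$. Take the block system of Proposition 12 with accuracy $\varepsilon/2$.

Introduce uncertain variables $x_1,\dots,x_n$ and one tag for each entry $(l,i)$. Let $f_l$ state that:

- $(x_1,\dots,x_n)$ satisfies the constraints of row $l$;
- tag $(l,i)$ displays $x_i$ for each $i$;
- all other tags are blank.

An OBDD can read row $l$ block by block, with each $x_i$ followed by its tag, and then read the other tags. Its size is $O(n)$ because $d$ is constant.

By (1), $M(f_1,\dots,f_k)$ is the sum of the monomials (4) over all admissible matrices. Proposition 12 and Lemma 13 give an FBDD with $n+k$ uncertain variables whose $k$-th moment needs size $2^{(\lambda_k-\varepsilon/2)n}$. For large $n$, this exceeds $2^{(\lambda_k-\varepsilon)(n+k)}$.

To avoid certain variables, let $\nu$ instead be uniform on $\{0^k,1^k\}$. Now (5) holds with $c(t)=\min\{t,1\}$. Take the corresponding block system, and let $f_l(x_1,\dots,x_n)$ consist only of the constraints of row $l$.

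Consider any monotone circuit with the same support as $W_{f_1\wedge\dots\wedge f_k}$. The substitution

$$N_{x_i}=m_{i,0}\prod_ly_{l,i,0},\qquad P_{x_i}=m_{i,k}\prod_ly_{l,i,1}$$

adds $O(n)$ gates and produces the support $S$ of Proposition 12. Hence the circuit has size at least

$$2^{(\kappa_k-\varepsilon/2)n}-O(n).\tag{10}$$

Setting $m_{x_i,j}=0$ for $0<j<k$ in $M(f_1,\dots,f_k)$ gives $W_{f_1\wedge\dots\wedge f_k}$, up to renaming the inputs. So (10) also bounds the size of circuits for $M(f_1,\dots,f_k)$. Since $\kappa_k=\lambda_k$ for $k\le3$, Lemma 13 proves the last claim of the theorem. Lemma 3 transfers the case $k=2$ to the variance. ∎

The second construction also determines the cost of bounded conjunction.

**Corollary 14.** *Fix $k\ge2$ and $\varepsilon>0$. The conjunction of $k$ d-DNNFs of total size $s\ge n$ on $n$ variables has a d-DNNF of size $s^{O(1)}2^{(\kappa_k+\varepsilon)n}$. For arbitrarily large $n$, there are $k$ OBDDs of size $O(n)$ on $n$ variables, each with its own order, whose conjunction needs DNNFs of size at least $2^{(\kappa_k-\varepsilon)n}$.*

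*Proof.* Smoothing a DNNF and reading it arithmetically gives a monotone circuit whose support is its set of models. The size grows by a factor $O(n)$, so (10) gives the lower bound.

For the upper bound, run the procedure of Theorem 4 with $\mathcal U=\mathcal V$, $m_{x,0}=N_x$, $m_{x,k}=P_x$, and all other moments $0$. In a nonzero term of (2), the $k$ copies of each variable agree. We may thus discard every index in which some $r_x$ is not an endpoint of its range. Lemma 7 with $c(t)=\min\{t,1\}$ bounds the remaining tables.

The result is a circuit for $W_{f_1\wedge\dots\wedge f_k}$ with integer constants. Replace $+$ and $\times$ by $\vee$ and $\wedge$, weights by literals, and positive constants by *true*. The new circuit is decomposable by Lemma 1. It is deterministic because no coefficient of the output exceeds $1$. ∎

### 6.4 Structured Circuits

We now turn to the quadratic algorithm of Nakamura et al.

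**Theorem 15.** *Fix $k\ge2$ and $\varepsilon>0$.*

*(a) For arbitrarily large $s$, there is an OBDD of size at most $s$ on $(\log s)^{O(1)}$ variables whose $k$-th moment needs monotone circuits of size at least $s^{k-\varepsilon}$.*

*(b) Under SETH, no algorithm computes the $k$-th moment of every OBDD $\alpha$ in time $|\alpha|^{k-\varepsilon}|\mathcal V|^{O(1)}$, even when all input numbers have constant length.*

*For $k=2$, both statements also hold for the variance.*

An *oblivious program* of length $L$ is a layered branching program of constant width that queries one predetermined input bit in each of its $L$ steps. A bit may be queried many times.

**Lemma 16.** *Let an oblivious program of length $L\ge kb$ accept $C\subseteq\{0,1\}^{k\times b}$. There are OBDDs $f_1,\dots,f_k$ of size $O(2^bL)$ with a common order, over $kb$ tags and uncertain variables $u_1,\dots,u_L$, with the following property. If each $(P_{u_t},N_{u_t})$ is uniform on $\{(1,0),(0,1)\}$, then*

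$$M(f_1,\dots,f_k)=2^{-L}\sum_{X\in C}\prod_{l,i}y_{l,i,X_{li}}.$$

*Proof.* The OBDD $f_l$ first reads the tags. It requires the tags of row $l$ to display bits, which it stores, and requires the others to be blank. It then runs the program, using $u_t$ as the answer to the $t$-th query. If that query concerns row $l$, it also checks $u_t$ against the stored bit.

We have $m_{u_t,0}=m_{u_t,k}=1/2$, and the other moments vanish. So a tuple of models contributes to (1) only if all $k$ models agree on every $u_t$. The checks then force each $u_t$ to equal the queried bit of the displayed matrix $X$. There is exactly one such tuple for each $X\in C$, and none for any other $X$. ∎

*Proof of Theorem 15.* (a) Fix a small $\eta>0$ and an integer $r$ with $\eta r^2\ge r+3$. Put $d=kb$ and $e=\lceil\eta d\rceil$. Let $C$ be the common zero set of $e$ independent uniformly random polynomials of degree at most $r^2$ on $\mathbb F_2^d$.

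By interpolation, the values of such a polynomial at any $r^2$ distinct points are independent and uniform. Hence $C$ fails to be $r$-thin with probability at most $2^{d+dr-er^2}\le2^{-2d}$. Since $\mathrm E|C|=2^{d-e}$, some outcome is $r$-thin and has $|C|\ge2^{d-e-1}$. Evaluating the polynomials monomial by monomial gives an oblivious program for $C$ of length $b^{O(1)}$.

Lemmas 16 and 13 give an OBDD $h$ of size at most $s=2^bb^{O(1)}$ on $b^{O(1)}$ variables. A circuit for $M_k(h)$ yields one with support $C$. Apply Lemma 10, calling a set heavy if it has at least $r$ elements. By thinness, all three factors of each rectangle have fewer than $r$ elements. The size is therefore at least $|C|/(2r^3)=\Omega(2^{(1-\eta)kb})$. This exceeds $s^{k-\varepsilon}$ if $\eta<\varepsilon/k$ and $b$ is large.

(b) Take a CNF, padded to $kb$ variables. An oblivious program evaluates it clause by clause. Apply Lemma 16 with all tag weights equal to $1$, so that $2^LM(f_1,\dots,f_k)$ is the number of models of the CNF.

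Form $h$ as in Lemma 13, but make the $z_l$ certain, with $N_{z_l}=1$ and $P_{z_l}=\mathbf 1[l\in I]$ for a set $I\subseteq\{1,\dots,k\}$. Then $W_h=\sum_{l\in I}W_{f_l}$. By inclusion–exclusion,

$$k!\,M(f_1,\dots,f_k)=\sum_{I}(-1)^{k-|I|}\,\mathrm E\Bigl[\Bigl(\sum_{l\in I}W_{f_l}\Bigr)^k\Bigr].$$

We may assume $\varepsilon\le1$. Then $2^k$ calls to the supposed algorithm decide satisfiability in time $2^{(1-\varepsilon/k)kb}L^{O(1)}$, contradicting SETH.

For the variance, use Lemma 3 in (a), and add the squared mean in (b). ∎

Table 1 collects the bounds.

| Query | Input | Upper bound | Monotone lower bound |
|---|---|---|---|
| Variance | structured d-DNNF, OBDD | $O(s^2)$ (Nakamura et al.) | $s^{2-\varepsilon}$ (Thm. 15) |
| Variance | d-DNNF, FBDD | $s^{O(1)}2^{(1/2+\varepsilon)n}$ (Thm. 4) | $2^{(1/2-\varepsilon)n}$ (Thm. 9) |
| $k$-th moment | d-DNNF, FBDD | $s^{O(1)}2^{(\lambda_k+\varepsilon)n}$ (Thm. 4) | $2^{(\lambda_k-\varepsilon)n}$ (Thm. 9) |

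*Table 1: Worst-case monotone size for input size $s$ and $n$ uncertain variables. The last two lower bounds hold with $s=O(n)$.*

## 7 Application for Bayesian Networks

Nakamura et al. compute the variance of a marginal probability in polynomial time when the treewidth is constant. For a binary network with independent parameters and a tree decomposition of width $w$, network doubling (Hooper et al., 2009) takes $4^w$ time up to a polynomial factor. The mean takes only $2^w$. We show that this squaring is necessary under SETH.

**Theorem 17.** *Assume SETH and let $0<\varepsilon<1$. No algorithm computes the variance of a marginal probability in time $(4-\varepsilon)^w$ times a polynomial in the input length, given a binary Bayesian network and a path decomposition of its moral graph of width $w$. This holds even if every parameter is either fixed or has an independent symmetric beta distribution.*

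*Proof.* Take a CNF of length $L$ whose variables form a $2\times b$ array. We implement Lemma 16 as a network. Its roots are:

- a selector $Z\in\{1,2\}$ with a fixed distribution;
- fair bits $Y_1,\dots,Y_b$;
- bits $U_1,\dots,U_L$, whose parameters have mean $1/2$ and variance $\sigma^2$.

A deterministic chain with two bits per step evaluates the CNF, using $U_t$ as the value of the variable in the $t$-th literal. The chain also rejects if that variable is entry $(Z,i)$ and $U_t\ne Y_i$. The bags consisting of $Z$, all $Y_i$, one $U_t$, and two consecutive states form a path decomposition of width $b+5$.

Let $W_l$ be the probability of acceptance given $Z=l$. Compute the mean and variance of the probability of acceptance for $\Pr(Z=1)\in\{0,1/2,1\}$. These values determine $\mathrm E[W_1W_2]$, which is a polynomial of degree at most $L$ in $\sigma^2$.

Every $\sigma^2\in(0,1/4)$ is the variance of a symmetric beta distribution, so we can interpolate this polynomial from $L+1$ such values. As in Lemma 16, its value at $\sigma^2=1/4$ is $2^{-2b-L}$ times the number of models of the CNF. The supposed algorithm would thus decide satisfiability on $2b$ variables in time $(4-\varepsilon)^b(b+L)^{O(1)}$. ∎

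## 8 Conclusion

For monotone computation, the variance of WMC has exponent $2$ in the size of a structured d-DNNF. On unstructured d-DNNFs of polynomial size, it has base $\sqrt2$ in the number of uncertain variables, and the $k$-th moment has base $2^{\lambda_k}$.

Two questions remain. With subtraction, the exponent of the variance is at most $\min\{1/2,\,2\omega/9\}$, and we have no matching lower bound. For $k\ge4$, our hard instances use certain variables whose weights are inputs. If every variable is uncertain, our proofs only place the monotone exponent between $1-2^{1-k}$ and $\lambda_k$.
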